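# The Exact Size of the Training Phase Transition in Large Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao and Hochwald express the rate of one-shot training as a jump in conditional entropy between the training and data phases. We ask whether the training side of this jump determines the data side, and show that it does in their large-scale model. We assume a real iid Gaussian channel, iid symmetric sub-Gaussian inputs, and a receiver with finitely many outputs, smooth positive transition probabilities, and nonzero Bussgang gain. For all but countably many training fractions, and for every fraction when the receiver is a quantizer with Gaussian noise, nonlinear training is equivalent to linear Gaussian training with the same pilots. The equivalent signal-to-noise ratio is fixed by the training entropy. This gives a single-letter formula for the jump. It is always strictly smaller than the replica prediction in the literature. For quantizers with Gaussian noise and a finite constellation, the optimum training fraction decays as $1/\log\alpha$ in the ratio $\alpha$ of receivers to transmitters.

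**Index Terms:** training, conditional entropy, mutual information, quantization, large-scale systems

## I. Introduction

We first describe the question and the answer. The large-scale model of Gao and Hochwald [1] is
$$
\mathbf y_t=\mathbf f\big(G\mathbf x_t/\sqrt M+\mathbf v_t\big),\qquad t=1,2,\ldots, \tag{1}
$$
where $G$ is an unknown real $N\times M$ matrix and $\mathbf f$ applies a function $f$ to each element. A block has length $\beta M$, and a fraction $\tau$ of it carries the training pairs $X=[\mathbf x_1,\ldots,\mathbf x_T]$ and $Y=[\mathbf y_1,\ldots,\mathbf y_T]$. We let $M\to\infty$ with $N/M\to\alpha>0$ and $T/M\to\kappa=\tau\beta>0$. Writing $(\mathbf x,\mathbf y)$ for the first data pair, the entropy jump is
$$
\mathcal I'=\lim\frac1N H(\mathbf y|X,Y)-\lim\frac1N H(\mathbf y|\mathbf x,X,Y). \tag{2}
$$
Every rate below $(1-\tau)\mathcal I'$ is achievable [1].

In [1], each term of (2) is found by differentiating a block entropy. The two block entropies differ greatly in difficulty. On the training side, the inputs are known and the rows of $G$ decouple. On the data side, both factors of a matrix product of growing rank are unknown, and [1] turns to replica calculations. This leads to our question: *does the training side of the transition already determine the data side?*

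Let $P(y|z)=\Pr(f(z+v)=y)$, and let $Z$ be standard Gaussian. We assume that:

**B1:** The entries of $G$ are iid $\mathcal N(0,1)$. The entries of all inputs are iid copies of a symmetric sub-Gaussian variable $x$ of unit variance. The noise entries are iid, and the channel, inputs, and noise are independent.

**B2:** The range $\mathbb Y$ of $f$ is finite. Each $P(y|\cdot)$ is positive and has bounded derivatives of all orders. For some $y$, $\mathbb E[ZP(y|Z)]\ne0$ (nonzero Bussgang gain).

Set $P_s(y|u)=\mathbb E P(y|u+\sqrt sZ)$, with primes denoting derivatives in $u$. For $0\le Q\le1$, define
$$
h(Q)=\mathbb E\,H\big(P_{1-Q}(\cdot|\sqrt QZ)\big),\qquad
J(Q)=\mathbb E\sum_y\frac{P'_{1-Q}(y|\sqrt QZ)^2}{P_{1-Q}(y|\sqrt QZ)}.
$$
Logarithms are natural. By Barbier et al. [5, Theorem 1], the training entropy satisfies
$$
\frac{H(Y|X)}{NM}\to\varphi(\kappa)=\min_{0\le Q<1}\Big\{\kappa h(Q)-\frac Q2-\frac12\log(1-Q)\Big\}. \tag{3}
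$$

**B3:** The minimizer $q$ in (3) is unique.

Assumption B3 says that the training entropy is differentiable at $\kappa$. It fails for at most countably many $\kappa$. For a quantizer with at least two levels and Gaussian noise of positive variance, B2 and B3 always hold (Lemma 1).

The second term of (2) equals $h(q)$, and $h$ is strictly decreasing, so the training side determines $q$. Put
$$
m=1-q,\qquad \omega=\frac{q}{m(\kappa-q)},\qquad W=\frac{XX^{\mathsf T}}M,\qquad \Sigma=\omega W(I+\omega W)^{-1}. \tag{4}
$$
We show (Theorems 1 and 2) that (2) does not change if $Y$ is replaced by linear Gaussian observations of $GX/\sqrt M$ at signal-to-noise ratio $\omega$. We then show (Theorem 3) that
$$
\boxed{\ \alpha\,\mathcal I'=\min_{r\ge0,\ 0<p\le q}\big\{\Lambda(r)+I_x(rp)+D(p)\big\}\ } \tag{5}
$$
where $I_x(\lambda)=I(x;\sqrt\lambda x+Z)$ and
$$
\Lambda(r)=\max_{0\le Q\le q}\Big\{\alpha[h(Q)-h(q)]-\frac r2(q-Q)\Big\},
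$$
$$
D(p)=\frac\kappa2\log\frac qp+\frac{1-\kappa}2\log\frac{1-q}{1-p}-\frac{(\kappa-q)(q-p)}{2q(1-p)}.
$$

The value of $\mathcal I'$ reported in [2], [3] is what (5) gives when $p$ is held at $q$. That choice is never optimal (Corollary 1). Section V works out the consequences for the optimum training time, and Section VI discusses earlier work. Assumptions B1–B3 are in force throughout, except that Lemma 1(a)–(c) do not use B3. The letter $C$ denotes constants independent of $M$.

## II. The Training Side of the Transition

Given the inputs, the rows of (1) are iid. We therefore study one row $\mathbf g$, with $z_t=\mathbf g\cdot\mathbf x_t/\sqrt M$ and outputs $y_t$. Define
$$
\mathcal D=(X,y_1,\ldots,y_T),\qquad \hat{\mathbf g}=\mathbb E[\mathbf g|\mathcal D],\qquad \mathbf e=\mathbf g-\hat{\mathbf g},\qquad \hat\Sigma=\mathbb E[\hat{\mathbf g}\hat{\mathbf g}^{\mathsf T}|X].
$$
Let $a_t=H(y_{t+1}|\mathbf x_1,\ldots,\mathbf x_{t+1},y_1,\ldots,y_t)$, which is nonincreasing in $t$.

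### A. Scalar entropies

**Lemma 1.**

(a) $J$ is continuous, positive, and nondecreasing on $[0,1]$, and $h'=-J/2$.

(b) Every minimizer in (3) satisfies $q=\kappa mJ(q)$ and $0<q<\min(1,\kappa)$. Consequently $\omega=(1+\omega m)J(q)$.

(c) B3 holds exactly when $\varphi$ is differentiable at $\kappa$, and hence outside a countable set. It holds for all $\kappa$ if every $P(y|\cdot)$ is log-concave.

(d) $a_T\to h(q)$, and $\lim_{\eta\searrow0}\limsup_M\,(a_T-a_{T+\lceil\eta M\rceil})=0$.

*Proof.* (a) A nonnegative function with bounded second derivative obeys $P_s'^2\le CP_s$, so $J$ is bounded and continuous. For a Brownian motion $B$, both $P_{1-Q}(y|B_Q)$ and $P'_{1-Q}(y|B_Q)$ are martingales. Itô's formula gives $h'=-J/2$, and convexity of $(a,b)\mapsto b^2/a$ shows that $J$ is nondecreasing. B2 gives $J(0)>0$.

(b) The objective in (3) decreases at $0$ and diverges at $1$, so its minimizers are stationary. If $y\sim P(\cdot|\sqrt qZ+\sqrt mZ')$ with $Z'$ an independent standard Gaussian, then $mJ(q)=\mathbb E(\mathbb E[Z'|Z,y])^2<1$. Thus $q<\kappa$.

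(c) The function $\varphi$ is concave, and its one-sided derivatives are the extreme values of $h$ over the minimizers. Since $h$ is injective, the first claim follows.

For the second, let $s=1-Q$ and $\ell=\log P_s$. Gaussian smoothing gives $\ell''\ge-1/s$, and log-concavity gives $\ell''\le0$. We have $J=-\mathbb E\sum_yP_s\ell''$, and Itô's formula gives $J'=\mathbb E\sum_yP_s(\ell'')^2\le J/s$. Hence $(1-Q)J(Q)$ is nonincreasing, and the equation in (b) has one root.

(d) We use the monotonicity argument of [1, Theorem 1]. If $t/M\to\kappa'$, the chain rule and (3) place all limit points of $a_t$ between the one-sided derivatives of $\varphi$ at $\kappa'$. These equal $h(q)$ at $\kappa'=\kappa$ and tend to $h(q)$ as $\kappa'\to\kappa$. ∎

For a quantizer with Gaussian noise, $P(y|\cdot)$ is the convolution of a Gaussian density with the indicator of an interval. It is smooth, positive, and log-concave, and it is strictly increasing for the top interval. Thus B2 and B3 hold.

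### B. Two elementary tools

*Gaussian replacement.* Let $\boldsymbol\gamma$ be a standard Gaussian vector, and let $F$ have bounded derivatives up to order four. The first three moments of $x$ and $Z$ agree, so replacing coordinates one at a time gives
$$
\Big|\mathbb EF\big((\mathbf b_a\cdot\mathbf x/\sqrt M)_{a\le k}\big)-\mathbb EF\big((\mathbf b_a\cdot\boldsymbol\gamma/\sqrt M)_{a\le k}\big)\Big|\le\frac C{M^2}\sum_a\|\mathbf b_a\|_4^4. \tag{6}
$$
In our applications the $\mathbf b_a$ are standard Gaussian vectors, their conditional means, or differences of these. The right side is then $O(1/M)$ in $L^2$.

*Entropy from posterior samples.* Suppose $y\sim P(\cdot|z)$ given $(z,\mathcal F)$, and let $z^1,z^2,\ldots$ be conditionally independent samples of $z$ given $\mathcal F$. For each value of $y$,
$$
\mathbb E\Pr(y|\mathcal F)^k=\mathbb E\prod_{a\le k}P(y|z^a). \tag{7}
$$
Consider two sequences of such systems with $\mathbb Ez^2$ bounded. If, for every $k$, their characteristic functions of $(z^1,\ldots,z^k)$ differ pointwise by $o(1)$, then their entropies $H(y|\mathcal F)$ differ by $o(1)$. This follows from (7), tightness, and polynomial approximation of $-p\log p$. In particular, the entropy is $h(Q)+o(1)$ when the $z^a$ are asymptotically centered Gaussian with unit variances and covariances $Q$.

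Superscripts will always denote such samples.

### C. Stability of the channel estimate

Lemma 1(d) is the continuity assumption A1 of [1]. We use it to show that a small amount of side information cannot move the estimate $\hat{\mathbf g}$.

**Lemma 2.** For every $\epsilon>0$ there is a $\delta>0$ such that, for all large $M$, every discrete random variable $S$ with $H(S|\mathcal D)\le\delta M$ satisfies
$$
\mathbb E\big\|\mathbb E[\mathbf g|\mathcal D,S]-\hat{\mathbf g}\big\|^2\le\epsilon M.
$$

*Proof.* Generate further input-output pairs from $\mathbf g$, using inputs and noise independent of $(\mathbf g,\mathcal D,S)$. Let $a_t^S$ be $a_t$ with additional conditioning on $S$. It is nonincreasing for $t\ge T$. With $n=\lceil\eta M\rceil$,
$$
na_T^S\ge\sum_{t=T}^{T+n-1}a_t^S\ge\sum_{t=T}^{T+n-1}a_t-\delta M\ge na_{T+n}-\delta M.
$$
By Lemma 1(d), $a_T-a_T^S$ can be made arbitrarily small by choosing $\eta$ and then $\delta$.

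Take $F=P(y|\cdot)$ with $c=\mathbb EF'(Z)\ne0$. For a fixed vector $\mathbf b$, put
$$
d(\mathbf b)=\mathbb E[F(\mathbf g\cdot\mathbf b/\sqrt M)|\mathcal D,S]-\mathbb E[F(\mathbf g\cdot\mathbf b/\sqrt M)|\mathcal D].
$$
Pinsker's inequality gives $\mathbb Ed(\mathbf x)^2\le a_T-a_T^S$. Expanding the square with posterior samples and using (6), we may replace $\mathbf x$ by $\boldsymbol\gamma$ at a cost $O(1/M)$. Bessel's inequality and Gaussian integration by parts give
$$
\mathbb E_{\boldsymbol\gamma}d(\boldsymbol\gamma)^2\ge\|\mathbb E_{\boldsymbol\gamma}\boldsymbol\gamma\, d(\boldsymbol\gamma)\|^2
=\frac1M\big\|\mathbb E[c_{\mathbf g}\mathbf g|\mathcal D,S]-\mathbb E[c_{\mathbf g}\mathbf g|\mathcal D]\big\|^2,
$$
where $c_{\mathbf g}=\mathbb E_ZF'(\|\mathbf g\|Z/\sqrt M)$. Since $\mathbb E\|(c_{\mathbf g}-c)\mathbf g\|^2=o(M)$, the lemma follows. ∎

Stability implies that $\hat{\mathbf g}$ is nearly a Lipschitz function of Gaussian variables. Number the outputs $1,\ldots,|\mathbb Y|$, and let $\Phi$ be the Gaussian distribution function. Given $X$, we can generate the training outputs from a standard Gaussian vector $\xi=(\mathbf g,w_1,\ldots,w_T)$ by
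$$
y_t=\min\{j:d_{tj}\le0\},\qquad d_{tj}=\Phi(w_t)-\sum_{i\le j}P(i|z_t).
$$
Let $\Delta_L(X)$ be the infimum of $M^{-1}\mathbb E[\|\hat{\mathbf g}-\Psi(\xi)\|^2|X]$ over $L$-Lipschitz maps $\Psi$.

**Lemma 3.** $\lim_{L\to\infty}\limsup_M\mathbb E\Delta_L(X)=0$.

*Proof.* Fix $\epsilon\in(0,1)$. Suppose that, given $X$, the vectors $\xi$ and $\xi'$ are each standard Gaussian and $\|\xi-\xi'\|\le2\rho\sqrt M$.

If $y_t\ne y_t'$, then for some $j$ either $|d_{tj}|\le\sqrt\rho$ or $|d_{tj}-d'_{tj}|\ge\sqrt\rho$. The first event has probability at most $2\sqrt\rho$. The second occurs for at most $C(1+\|W\|)\rho M$ values of $t$, and $\mathbb E\|W\|\le C$ because $X$ has iid sub-Gaussian entries. Thus the two output sequences differ in at most $C\sqrt\rho M$ places on average.

For small $\rho$, Fano's inequality lets us apply Lemma 2 to either output sequence, with the other as $S$. The conditional means of $\mathbf g$ and $\mathbf g'$ given both sequences and $X$ differ by at most $2\rho\sqrt M$. We can therefore fix $\rho$ so that, for large $M$ and every such coupling,
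$$
\mathbb E\|\hat{\mathbf g}(\xi)-\hat{\mathbf g}(\xi')\|^2\le\epsilon^4M. \tag{8}
$$

Given $X$, partition the space of $\xi$ into countably many cells by intersecting cubes of diameter $\rho\sqrt M/2$ with the level sets of $(y_1,\ldots,y_T)$. Join two cells if their distance is at most $\rho\sqrt M$ and their values of $\hat{\mathbf g}$ differ by more than $\epsilon\sqrt M$. Start with the Gaussian mass of each cell and go through the edges in order. At each edge, remove from both endpoints the smaller of their two remaining masses. In the end, every edge has an exhausted endpoint.

Exchanging the removed masses along the edges, and leaving the rest in place, defines a coupling to which (8) applies. Hence the exhausted cells have expected total mass at most $\epsilon^2$.

Let $\mathcal S$ be the union of the other cells on which $\|\hat{\mathbf g}\|\le2\sqrt M$. Points of $\mathcal S$ within distance $\rho\sqrt M$ have estimates within $\epsilon\sqrt M$. So $\hat{\mathbf g}$ is $(4/\rho)$-Lipschitz on a maximal $(\epsilon\rho\sqrt M/4)$-separated subset of $\mathcal S$. Extend it from that subset by Kirszbraun's theorem, and project onto the ball of radius $2\sqrt M$. The resulting map is within $2\epsilon\sqrt M$ of $\hat{\mathbf g}$ on $\mathcal S$.

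Finally, Jensen's inequality gives
$$
\mathbb E[\|\hat{\mathbf g}\|^2;\|\hat{\mathbf g}\|^2>4M]\le2\,\mathbb E(\|\mathbf g\|^2-2M)_+=o(M).
$$
Therefore $\mathbb E\Delta_{4/\rho}\le20\epsilon^2+o(1)$. ∎

**Lemma 4.** In probability,
$$
\frac{\operatorname{tr}\hat\Sigma}M\to q,\quad \frac{\|\hat{\mathbf g}\|^2}M\to q,\quad\frac{\|\mathbf e\|^2}M\to m,\quad\frac{\hat{\mathbf g}\cdot\mathbf e}M\to0,\quad\frac{\mathbf e^1\cdot\mathbf e^2}M\to0,
$$
and, for every real $s$,
$$
\mathbb E\big[e^{is\,\mathbf e\cdot\mathbf x/\sqrt M}\,\big|\,\mathcal D,\mathbf x\big]\to e^{-ms^2/2}. \tag{9}
$$

*Proof.* Let $\mathbf b$ be a unit top eigenvector of $K=\operatorname{Cov}(\mathbf g|\mathcal D)$. The variable $S=\lfloor\mathbf b\cdot\mathbf e\rfloor$ has entropy $O(\log M)$, and $\mathbb E\|\mathbb E[\mathbf e|\mathcal D,S]\|^2\ge\mathbb E\|K\|-1$. Lemma 2 gives $\mathbb E\|K\|=o(M)$. The conditional second moments of $\hat{\mathbf g}\cdot\mathbf e$ and $\mathbf e^1\cdot\mathbf e^2$ are at most $\|K\|\|\hat{\mathbf g}\|^2$ and $\|K\|\operatorname{tr}K$. This proves the two limits equal to zero.

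The Gaussian Poincaré inequality gives $\operatorname{Var}(\|\hat{\mathbf g}\|\,|X)\le2L^2+2M\Delta_L(X)$. By Lemma 3, $\|\hat{\mathbf g}\|^2/M-q_X\to0$, where $q_X=\operatorname{tr}\hat\Sigma/M$. Thus $\mathbf g^1\cdot\mathbf g^2/M-q_X\to0$. Let $a_T(X)$ be the entropy $a_T$ computed for a fixed $X$. Then (6) and (7) give $a_T(X)-h(q_X)\to0$.

For $t\ge T$, let $H_t(X)$ be the entropy of $y_1,\ldots,y_t$ given $\mathbf x_{T+1},\ldots,\mathbf x_t$, again for fixed $X$. Changing one column of $X$ changes $H_t(X)$ by at most $\log|\mathbb Y|$, so its variance is $O(M)$. With $n=\lceil\eta M\rceil$,
$$
a_T(X)\ge\frac{H_{T+n}(X)-H_T(X)}n\ge a_{T+n}-o_P(1).
$$
The variable $a_T(X)$ is bounded and has mean $a_T$. Lemma 1(d) now forces $a_T(X)\to h(q)$, so $q_X\to q$. The limit of $\|\mathbf e\|^2/M$ follows from $\|\mathbf g\|^2/M\to1$.

For (9) we use the second-moment argument of [9]. By (6) and the limits just proved, the left side has mean tending to $e^{-ms^2/2}$ and second absolute moment tending to $e^{-ms^2}$. ∎

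## III. Equivalence Between Nonlinear and Linear Training

### A. Covariance of the estimate

The matrix $\Sigma$ in (4) is the covariance of the conditional-mean estimate under linear Gaussian training. The nonlinear receiver produces the same matrix.

**Theorem 1.** Under B1–B3, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2=o(M)$.

*Proof.* Integration by parts in the posterior density gives
$$
\hat{\mathbf g}=\frac{1}{\sqrt M}\sum_t\theta_t\mathbf x_t,\qquad \theta_t=\mathbb E\Big[\frac{P'(y_t|z_t)}{P(y_t|z_t)}\Big|\mathcal D\Big].
$$
Let $\zeta_t=\theta_t-\omega(z_t-\mathbb E[z_t|\mathcal D])$. Since $\hat\Sigma=\mathbb E[\mathbf g\hat{\mathbf g}^{\mathsf T}|X]$ and $I-\hat\Sigma=\mathbb E[\mathbf g\mathbf e^{\mathsf T}|X]$,
$$
(\hat\Sigma-\Sigma)(I+\omega W)=\mathbb E[\mathbf g\boldsymbol\zeta^{\mathsf T}|X]\,X^{\mathsf T}/\sqrt M. \tag{10}
$$
For a scalar random variable $\zeta$, define the seminorm $\|\zeta\|_\circ^2=\mathbb E\|\mathbb E[\mathbf g\zeta|X]\|^2$. Bessel's inequality gives $\|\zeta\|_\circ^2\le\mathbb E\zeta^2$. The pilots are exchangeable, $\|W\|$ is tight, and $\Sigma$ and $\hat\Sigma$ lie between $0$ and $I$. By (10), it suffices to prove $\|\zeta_1\|_\circ\to0$.

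*Removing one pilot.* Let $\mathbf b_1$ be the estimate of $\mathbf g$ without the first training pair, and let $\mathbf b_2=\mathbf g-\mathbf b_1$. Put $u_i=\mathbf b_i\cdot\mathbf x_1/\sqrt M$. Lemma 4 applies to $T-1$ pilots, so $(u_1,u_2)$ converges in law to $\mu=\mathcal N(0,q)\otimes\mathcal N(0,m)$. If $\langle\cdot\rangle$ averages $\mathbf g$ over the posterior without the first pair, then
$$
\theta_1=\frac{\langle P'(y_1|u_1+u_2)\rangle}{\langle P(y_1|u_1+u_2)\rangle},\qquad
\mathbb E[z_1|\mathcal D]=u_1+\frac{\langle u_2P(y_1|u_1+u_2)\rangle}{\langle P(y_1|u_1+u_2)\rangle}.
$$
By (9), the law of $u_2$ under $\langle\cdot\rangle$ tends weakly to $\mathcal N(0,m)$ in probability. Also $\langle u_2^2\rangle$ and $u_1$ are tight, and $P_m$ is positive. With $\ell=\log P_m$, we obtain
$$
\zeta_1=(1+\omega m)\ell'(y_1|u_1)-\omega u_2+o_P(1). \tag{11}
$$
The score $P'/P$ is bounded on compact sets, and $\sum_yP'^2/P\le C$. Its square is therefore uniformly integrable, and so is $\zeta_1^2$.

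Averaging the main term of (11) over $y_1$ gives
$$
\Theta(u_1,u_2)=(1+\omega m)\sum_yP(y|u_1+u_2)\,\ell'(y|u_1)-\omega u_2.
$$
This function lies in $L^2(\mu)$, and Lemma 1(b) gives
$$
\mathbb E_\mu[\Theta|u_1]=0,\qquad \mathbb E_\mu[u_2\Theta]=m\big[(1+\omega m)J(q)-\omega\big]=0. \tag{12}
$$
Let $F=\chi\Theta$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to one on $[-L,L]^2$. By (11) and uniform integrability, $\limsup_M\|\zeta_1-F(u_1,u_2)\|_\circ\to0$ as $L\to\infty$. By (12) and integration by parts,
$$
\epsilon_L:=|\mathbb E_\mu F|+|\mathbb E_\mu\partial_1F|+|\mathbb E_\mu\partial_2F|\to0.
$$

*Comparing two rows.* Let a tilde denote a second row trained with the same $X$. Then $\|F\|_\circ^2=\mathbb E[(\mathbf g\cdot\tilde{\mathbf g})F\tilde F]$. The vector $\mathbf x_1$ is independent of the $\mathbf b_i$ and $\tilde{\mathbf b}_j$. Since $\mathbf g\cdot\tilde{\mathbf g}$ is $O(\sqrt M)$ in $L^4$, (6) lets us replace $\mathbf x_1$ by $\boldsymbol\gamma$ at a cost $O(M^{-1/2})$.

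Let $R_{ij}=\mathbf b_i\cdot\tilde{\mathbf b}_j/M$. Conditional independence of the rows and Jensen's inequality give $\mathbb ER_{ij}^4\le C/M^2$. A Taylor expansion of the Gaussian expectation in its cross-covariances gives
$$
\mathbb E_{\boldsymbol\gamma}F\tilde F=\mathbb E_{\boldsymbol\gamma}F\,\mathbb E_{\boldsymbol\gamma}\tilde F+\sum_{i,j}R_{ij}\,\mathbb E_{\boldsymbol\gamma}\partial_iF\,\mathbb E_{\boldsymbol\gamma}\partial_j\tilde F+O\Big(\sum_{i,j}R_{ij}^2\Big).
$$
By Lemma 4, the bounded variables $\mathbb E_{\boldsymbol\gamma}F$ and $\mathbb E_{\boldsymbol\gamma}\partial_iF$ converge to the corresponding $\mu$-means. Multiply by $\mathbf g\cdot\tilde{\mathbf g}$ and take expectations. The first term contributes $\|\mathbb E_{\boldsymbol\gamma}F\|_\circ^2\le\epsilon_L^2+o(1)$. The second contributes at most $C\epsilon_L^2+o(1)$, with $C$ independent of $L$, because $(\mathbf g\cdot\tilde{\mathbf g})R_{ij}$ is bounded in $L^2$. The remainder contributes $O(M^{-1/2})$. Letting $M$ and then $L$ grow completes the proof. ∎

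### B. Projections of the estimate

We next project $\hat{\mathbf g}$ onto posterior samples of the data vector. These samples may be coupled in a way that depends on the pilots, so an ordinary central limit theorem does not apply. We use a martingale representation, in the spirit of [11].

**Lemma 5.** Suppose that, given $X$, each of $\mathbf x^1,\ldots,\mathbf x^k$ has the law of an input vector and the tuple is independent of $(\mathbf g,\mathcal D)$. Let $V=\sum_as_a\mathbf x^a$ for fixed reals $s_a$. Then, uniformly over all such tuples,
$$
\mathbb Ee^{i\hat{\mathbf g}\cdot V/\sqrt M}-\mathbb Ee^{-V^{\mathsf T}\Sigma V/(2M)}\to0.
$$

*Proof.* Fix $X$. First let $U=\Psi(\xi)$ be centered and $L$-Lipschitz, with covariance $\Sigma_U$, where $\xi$ is independent of the tuple. The Clark–Ocone formula gives $U=U_1$, where $U_t=\int_0^t\Gamma\,dB$ and $\|\Gamma\|\le L$. Put $K=\int_0^1\Gamma\Gamma^{\mathsf T}dt$ and $A=K-\Sigma_U$, so that $\mathbb EA=0$ and $\|A\|\le L^2$.

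For fixed $V$, the variable $\exp(iU\cdot V/\sqrt M+V^{\mathsf T}KV/(2M))$ has mean one. Hence
$$
\Big|\mathbb E[e^{iU\cdot V/\sqrt M}|V]-e^{-V^{\mathsf T}\Sigma_UV/(2M)}\Big|\le\mathbb E\Big[\big|1-e^{V^{\mathsf T}AV/(2M)}\big|\,\Big|V\Big].
$$
The left side is at most two and $\|V\|^2/M$ is tight. So the left side tends to zero in mean once we show
$$
\mathbb E|V^{\mathsf T}AV|=o(M). \tag{13}
$$

For a symmetric matrix $R$ with $\|R\|\le L^2$, the Poincaré inequality gives $\operatorname{Var}(U^{\mathsf T}RU)=O(M)$. Also
$$
U^{\mathsf T}RU-\operatorname{tr}RK=2\int_0^1U_t^{\mathsf T}R\,\Gamma\,dB
$$
has variance $O(M)$. Thus $\mathbb E(\operatorname{tr}RA)^2=O(M)$.

Take independent copies $A_1,\ldots,A_n$ of $A$. We have just shown that $\mathbb E(\operatorname{tr}A_jA_l)^2=O(M)$ for $j\ne l$. For $\sigma\in\{\pm1\}^n$, put $A_\sigma=n^{-1}\sum_j\sigma_jA_j$. Each $\mathbf x^a$ has iid entries, so
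$$
\|A_\sigma\mathbf x^a\|^2=\|A_\sigma\|_F^2+O_{L^2}(\sqrt M)\le L^4M/n+O_{L^2}(\sqrt M).
$$
There are only $k2^n$ pairs $(\sigma,a)$. Therefore
$$
\mathbb E|V^{\mathsf T}AV|=\mathbb E\max_\sigma V^{\mathsf T}A_\sigma V\le C\,\mathbb E\Big[\|V\|\max_{\sigma,a}\|A_\sigma\mathbf x^a\|\Big]\le\frac{CM}{\sqrt n}+o(M).
$$
Since $n$ is arbitrary, (13) holds uniformly in $X$, $\Psi$, and the tuple.

Finally, $\mathbb E[VV^{\mathsf T}|X]\preceq(\sum_a|s_a|)^2I$. Choose $\Psi$ nearly attaining $\Delta_L(X)$; centering it does not increase its error. Replacing $(U,\Sigma_U)$ by $(\hat{\mathbf g},\hat\Sigma)$ then costs at most $C\sqrt{\Delta_L(X)}$. Replacing $\hat\Sigma$ by $\Sigma$ costs at most $C\|\hat\Sigma-\Sigma\|_F/\sqrt M$. Lemma 3 and Theorem 1 finish the proof. ∎

### C. The equivalent systems

Consider three systems with data input $\mathbf x$. In each, the receiver knows $X$ and some further side information.

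1. *Nonlinear training.* The data output follows (1), and the receiver knows $Y$.
2. *Linear training.* The data output follows (1), and the receiver knows $\sqrt{\omega/M}\,GX$ plus iid standard Gaussian noise.
3. *Known correlated channel.* The receiver knows iid standard Gaussian vectors $\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_N$. The outputs are conditionally independent, with $y_n\sim P_m(\cdot\,|\,\boldsymbol\gamma_n^{\mathsf T}\Sigma^{1/2}\mathbf x/\sqrt M)$.

From here on, $y_n$ denotes the $n$th element of $\mathbf y$.

**Theorem 2.** Under B1–B3, the entropies of $\mathbf y$ given the receiver's information differ by $o(N)$ among the three systems. When $\mathbf x$ is also given, each entropy equals $Nh(q)+o(N)$.

*Proof.* Lemma 4 and Theorem 1 give $\operatorname{tr}\Sigma/M\to q$, and hence $\mathbf x^{\mathsf T}\Sigma\mathbf x/M\to q$. This proves the second statement for systems 2 and 3. For system 1 it is Lemma 1(d).

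For the first statement, change the rows from one system to another, one at a time. When row $n$ is changed, let $\mathcal F$ consist of $X$ and the outputs and side information of the other rows. Given $X$, the channel vector and side information of row $n$ are independent of $(\mathbf x,\mathcal F)$. By the chain rule, the total entropy changes only through the entropy of $y_n$ given $\mathcal F$ and the side information of row $n$.

Let $\mathbf x^1,\ldots,\mathbf x^k$ be samples of $\mathbf x$ given $\mathcal F$, and let $V=\sum_as_a\mathbf x^a$. For each of the three types of row, we claim that
$$
\mathbb Ee^{i\sum_as_az^a}=e^{-m\sum_as_a^2/2}\;\mathbb Ee^{-V^{\mathsf T}\Sigma V/(2M)}+o(1), \tag{14}
$$
uniformly in $n$.

For type 3, take $z=\boldsymbol\gamma_n^{\mathsf T}\Sigma^{1/2}\mathbf x/\sqrt M+\sqrt mZ$, and (14) is exact. For type 2, the estimate and its error are independent Gaussians given $X$, with covariances $\Sigma$ and $I-\Sigma$. Then (14) follows from $(\mathbf x^a)^{\mathsf T}(I-\Sigma)\mathbf x^a/M\to m$.

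For type 1, $z^a=(\hat{\mathbf g}+\mathbf e^a)\cdot\mathbf x^a/\sqrt M$. The $\mathbf e^a$ are independent given $(\mathcal D,\mathbf x^1,\ldots,\mathbf x^k)$, and each single $\mathbf x^a$ is independent of $\mathcal D$. So (9) supplies the first factor in (14), and Lemma 5 supplies the second.

By (7), each of the $N$ changes costs $o(1)$. ∎

## IV. Computation of $\mathcal I'$ and an Example

### A. The single-letter formula

For a fixed matrix $\Sigma$ and a standard Gaussian vector $\mathbf w$, let
$$
i_\Sigma(r)=M^{-1}I(\mathbf x;\sqrt r\,\Sigma^{1/2}\mathbf x+\mathbf w).
$$
When $0\preceq\Sigma\preceq I$, this function is nondecreasing and $\frac12$-Lipschitz [13]. Also
$$
\Lambda(r)=\max_{0\le Q\le q}\frac12\int_Q^q\big(\alpha J(u)-r\big)\,du, \tag{15}
$$
so $\Lambda(r)=0$ for $r\ge\alpha J(q)$. All minima over $r$ below may therefore be restricted to a bounded interval.

The next lemma removes the nonlinearity from the data phase. Its proof is a discrete form of adaptive interpolation [5], [12].

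**Lemma 6.** Use system 3 with any deterministic matrices $0\preceq\Sigma\preceq I$ such that $\operatorname{tr}\Sigma/M\to q$. Then
$$
M^{-1}H(\mathbf y|\boldsymbol\gamma_1,\ldots,\boldsymbol\gamma_N)=\alpha h(q)+\min_{r\ge0}\{\Lambda(r)+i_\Sigma(r)\}+o(1).
$$

*Proof.* We hold $q$ fixed and make two reductions.

First, replace each output by a uniform symbol with a small probability. By Fano's inequality, this changes the left side and the function $h$ by uniformly small amounts.

Second, replace $x$ by a bounded symmetric unit-variance variable at $L^2$ distance $\eta$. Each output changes with probability $O(\eta)$. Also $i_\Sigma(r)$ changes by at most $r\eta$: along the segment between the two signals, the derivative of the mutual information is $r$ times the mean inner product of the estimation error with their difference [14].

We may thus assume that $x$ is bounded and that $P$ is bounded below.

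*Side information.* Put $\mathbf s=\Sigma^{1/2}\mathbf x$ and $\mathbf o_r=r\mathbf s+B_r$, where $B$ is a Brownian motion in $\mathbb R^M$. Conditioning on the $\boldsymbol\gamma_j$ is implicit from now on. Let $\hat{\mathbf s}_r$ and $K_r$ be the mean and covariance of $\mathbf s$ given $(\mathbf o_r,y_1,\ldots,y_n)$. Define
$$
Q(n,r)=\frac{\mathbb E\|\hat{\mathbf s}_r\|^2}M,\qquad
\Xi(n,r)=i_\Sigma(r)+\frac1MH(y_1,\ldots,y_n|\mathbf o_r).
$$
The function $Q(n,r)$ is nondecreasing in $r$ and at most $\operatorname{tr}\Sigma/M$. Up to a term independent of $r$, $M\Xi$ equals $I(\mathbf x;\mathbf o_r|y_1,\ldots,y_n)$. Hence, by [13],
$$
\partial_r\Xi=\tfrac12\big(\operatorname{tr}\Sigma/M-Q(n,r)\big). \tag{16}
$$

*Concentration.* All bounds in this step are uniform for $n\le N$ and $r$ in a bounded interval. With $\mathbf s'$ an independent copy of $\mathbf s$, let
$$
L_r=\log\mathbb E_{\mathbf s'}\Big[e^{\mathbf o_r\cdot\mathbf s'-r\|\mathbf s'\|^2/2}\prod_{j\le n}P_m(y_j|\boldsymbol\gamma_j\cdot\mathbf s'/\sqrt M)\Big].
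$$
Given $\mathbf x$, each independent pair $(\boldsymbol\gamma_j,y_j)$ affects $L_r$ by at most $C$, and $L_r$ is $C\sqrt M$-Lipschitz in $B_r$. Thus $\operatorname{Var}(L_r|\mathbf x)=O(M)$.

Coupling the outputs for two values of $\mathbf x$ shows that $\mathbb E[L_r|\mathbf x]$ is $C\sqrt M$-Lipschitz. It therefore changes by at most $C\sqrt{Md}$ when $d$ coordinates change. Under a product measure, the mean Hamming distance to a set of probability at least $1/2$ is $O(\sqrt M)$. Applying this on both sides of a median gives $\mathbb E|L_r-\mathbb EL_r|=O(M^{3/4})$.

The filtering equations, with innovation Brownian motion $\tilde B$, are
$$
dL_r=\tfrac12\|\hat{\mathbf s}_r\|^2dr+\hat{\mathbf s}_r\cdot d\tilde B_r,\qquad d\hat{\mathbf s}_r=K_r\,d\tilde B_r.
$$
Integrate the first over $[r,r+\delta]$, and use $\mathbb E\|\hat{\mathbf s}_{r'}-\hat{\mathbf s}_r\|^2=M[Q(n,r')-Q(n,r)]$ for $r'\ge r$. This yields
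$$
\mathbb E\Big|\frac{\|\hat{\mathbf s}_r\|^2}M-Q(n,r)\Big|\le\frac{C}{\delta M^{1/4}}+C\sqrt{Q(n,r+\delta)-Q(n,r)}.
$$
The last term has integral $O(\sqrt\delta)$ in $r$. The second filtering equation gives $\int\mathbb E\|K_r\|_F^2\,dr\le M$, and the posterior variance of $\mathbf s^1\cdot\mathbf s^2$ is at most $\|K_r\|_F^2+CM\|K_r\|_F$. Together these bounds show that
$$
\int\mathbb E\big|\mathbf s^1\cdot\mathbf s^2/M-Q(n,r)\big|\,dr\to0.
$$
Also $\|\mathbf s\|^2/M\to q$. By (7), $M[\Xi(n+1,r)-\Xi(n,r)]-h(Q(n,r))$ tends to zero in $L^1(dr)$. Combining this with (16), for $j$ in any bounded subset of $[0,\infty)$,
$$
\Big|M\big[\Xi(n+1,r)-\Xi(n,r+j/M)\big]-h(Q)+\frac j2(q-Q)\Big|\le\epsilon_n(r), \tag{17}
$$
where $Q=Q(n,r)$ and $\sup_n\int\epsilon_n(r)\,dr\to0$ on bounded intervals.

*Two paths.* Draw $r_N$ uniformly from $[0,\eta]$. For $n=N-1,\ldots,0$, put $Q_n=Q(n,r_{n+1})$ and $r_n=r_{n+1}+j_n/M$. We take $j_n$ either constant or equal to $J(Q_n)$. In both cases the map $r_N\mapsto r_n$ is increasing and does not shrink distances, so $r_n$ has density at most $1/\eta$. Summing (17) gives
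$$
\Xi(N,r_N)=i_\Sigma(r_0)+\frac1M\sum_{n<N}\Big[h(Q_n)-\frac{j_n}2(q-Q_n)\Big]+o_{L^1}(1).
$$

If $j_n=r/\alpha$, each bracket is at most $h(q)+\Lambda(r)/\alpha+o(1)$. This gives the upper bound.

If $j_n=J(Q_n)$, concavity of $h$ shows that each bracket is at least $h(Q)-j_n(q-Q)/2$, for every $Q$. The normalized sum is then at least $\alpha h(q)+\Lambda(r_0-r_N)-o(1)$, while $i_\Sigma(r_0)\ge i_\Sigma(r_0-r_N)$. This gives the lower bound.

Since $\Xi$ is $\frac12$-Lipschitz in $r$, letting $\eta\searrow0$ finishes the proof. ∎

For a non-Gaussian input, $i_\Sigma$ involves a correlated matrix. The special form of (4) lets us write it as the difference of two mutual informations with iid matrices.

**Lemma 7.** For $\Sigma$ in (4) and every $r\ge0$, $i_\Sigma(r)\to\min_{0<p\le q}\{I_x(rp)+D(p)\}$ in probability.

*Proof.* Let $A=\sqrt{\omega/M}\,X^{\mathsf T}$, $\mathbf u=\sqrt r\,\mathbf x+\mathbf w$, and $\mathbf o=A\mathbf u+\mathbf w'$, where $\mathbf w$ and $\mathbf w'$ are independent standard Gaussians. For fixed $X$, the channel from $\mathbf x$ to $\mathbf o$ is Gaussian with Fisher matrix $rA^{\mathsf T}(I+AA^{\mathsf T})^{-1}A=r\Sigma$. Hence
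$$
Mi_\Sigma(r)=I(\mathbf u;\mathbf o)-I(\mathbf u;\mathbf o|\mathbf x), \tag{18}
$$
and the second term is the first evaluated at $r=0$. Deleting observation $t$ changes either term by at most $\frac12\log(1+\omega(1+r)\|\mathbf x_t\|^2/M)$. By the Efron–Stein inequality, both have variance $O(M)$ in $X$.

The entries of $\mathbf u$ are iid and sub-Gaussian, as are those of $X$. The linear case of [5, Theorem 1] states that
$$
\frac1MI(\mathbf u;\mathbf o|X)\to\inf_{0\le E\le\mathbb Eu^2}\ \sup_{\lambda\ge0}\Big\{I_u(\lambda)-\frac{\lambda E}2+\frac\kappa2\log(1+\omega E)\Big\}.
$$
Put $b(\lambda)=\frac\kappa2\big(\frac\lambda{\kappa\omega}-1-\log\frac\lambda{\kappa\omega}\big)$, so that $\frac\kappa2\log(1+\omega E)=\min_{\lambda>0}\{\lambda E/2+b(\lambda)\}$. Since $I_u$ is concave with slopes in $[0,\mathbb Eu^2/2]$, the limit equals $\min_{\lambda>0}\{I_u(\lambda)+b(\lambda)\}$. The chain rule gives
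$$
I_u(\lambda)=I_x(rp)+\tfrac12\log(1+\lambda),\qquad p=\lambda/(1+\lambda).
$$

Let $\psi(\lambda)=\frac12\log(1+\lambda)+b(\lambda)$. The function $2\lambda\psi'(\lambda)=p+\lambda/\omega-\kappa$ is increasing and vanishes at $\lambda=q/m$, that is, at $p=q$. Direct substitution gives
$$
\psi(\lambda)-\psi(q/m)=D(p). \tag{19}
$$
Thus (18), divided by $M$, tends to $\min_{0<p<1}\{I_x(rp)+D(p)\}$. Both terms are nondecreasing for $p\ge q$. ∎

**Theorem 3.** Under B1–B3, both limits in (2) exist, the second equals $h(q)$, and $\mathcal I'$ is given by (5).

*Proof.* By Theorem 2 we may use system 3. Apply Lemma 6 conditionally on $X$, using $\operatorname{tr}\Sigma/M\to q$ in probability. The functions $i_\Sigma$ are uniformly Lipschitz, so the convergence in Lemma 7 is uniform for bounded $r$. The normalized entropies are bounded, and we may average over $X$. ∎

### B. Comparison with a known iid channel

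The equivalence of [2, Theorem 1] and [3] replaces the trained system by a known iid channel of power $q$, with extra Gaussian noise whose variance is the estimation error $m$. This is system 3 with $\Sigma=qI$. By Lemma 6, its mutual information per receiver $\bar{\mathcal I}$ satisfies
$$
\alpha\bar{\mathcal I}=\min_{r\ge0}\{\Lambda(r)+I_x(rq)\}. \tag{20}
$$

**Corollary 1.** Under B1–B3, $\mathcal I'<\bar{\mathcal I}$. Moreover,
$$
\alpha\mathcal I'\le\frac\kappa2\log\big(1+\alpha mJ(q)^2\big). \tag{21}
$$

*Proof.* For $0<r\le\alpha J(0)$, (15) gives $\Lambda(r)=\Lambda(0)-rq/2$, whereas $I_x(rq)<rq/2$. So a minimizer $r$ of (20) is positive. By (19), $D(q)=D'(q)=0$, while $I_x'(rq)>0$. Taking $p$ slightly below $q$ strictly lowers (5).

For (21), use that $\Sigma$ has rank at most $T$:
$$
i_\Sigma(r)\le\frac1{2M}\log\det(I+r\Sigma)\le\frac T{2M}\log\Big(1+\frac{r\operatorname{tr}\Sigma}T\Big).
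$$
Now take $r=\alpha J(q)$ and recall that $q/\kappa=mJ(q)$. ∎

### Example: One-bit receivers with short training

Let $f=\operatorname{sign}$, $v\sim\mathcal N(0,1)$, $x=\pm1$, $\kappa=0.1$, and $\alpha=1000$. Then $J(0)=1/\pi$, and the proof of Lemma 1 gives $mJ(q)\le1/\pi\le J(q)$. Hence $0.0308<q<0.0319$ and $mJ(q)^2<0.105$. By (21), the true value $\alpha\mathcal I'$ is less than **0.34 bit** per transmitter.

On the other hand, $\Lambda(r)\ge\frac q2(\alpha J(0)-r)_+$ and $I_x$ is $\frac12$-Lipschitz, so (20) is at least $I_x(\alpha J(0)q)\ge I_x(9.8)$. A sign decision at this signal-to-noise ratio has error probability below $10^{-3}$. The predicted value $\alpha\bar{\mathcal I}$ therefore exceeds **0.98 bit**.

## V. Optimum Training with Many Receivers

Following [1], let $\tau_{\rm opt}$ be a maximizer of $(1-\tau)\mathcal I'$. For a quantizer with Gaussian noise one exists, because (5) is continuous in $\tau$ and, by (21), the objective vanishes at both endpoints. We now let $\alpha\to\infty$, after the limit $M\to\infty$.

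**Corollary 2.** Assume B1, let $f$ be a quantizer with at least two levels and Gaussian noise of positive variance, and fix $\beta$.

(a) If $x$ takes finitely many values, then $\displaystyle\tau_{\rm opt}\sim\frac{2H(x)}{\beta\log\alpha}$.

(b) If $x$ is Gaussian, then $\alpha\mathcal I'=\frac12\min(1,\kappa)\log\alpha+O(1)$ for each fixed $\kappa$, and $\tau_{\rm opt}\to\min(1/\beta,1/2)$.

*Proof.* Here constants are independent of $\alpha$ and of $\kappa\le\beta$. Lemma 1(b), (19), and (15) give
$$
q\ge\frac\kappa C,\qquad D(p)\ge\frac\kappa2\Big(\log\frac qp-C\Big),\qquad \Lambda(r)\ge\frac{\alpha\kappa}C\ \text{ for } r\le\frac{\alpha J(0)}2. \tag{22}
$$

(a) Let $\kappa_\alpha=2H(x)/\log\alpha$ and take $\kappa=(1+\epsilon)\kappa_\alpha$. The three terms in (5) are nonnegative, and there are three cases.

- If $r\le\alpha J(0)/2$, then $\Lambda(r)\to\infty$.
- If $rp\ge\log^2\alpha$, nearest-point detection and Fano's inequality give $I_x(rp)\ge H(x)-o(1/\log\alpha)$.
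- Otherwise $q/p\ge\alpha/(C\log^3\alpha)$, and $D(p)\ge(1+\epsilon-o(1))H(x)$.

The optimum rate per transmitter is therefore at least $H(x)[1-(1+\epsilon+o(1))\kappa_\alpha/\beta]$. Since $\alpha\mathcal I'\le H(x)$, a maximizer has $\kappa\le(1+\epsilon+o(1))\kappa_\alpha$. By (21), it also has $\kappa\ge(1-o(1))\kappa_\alpha$.

(b) If $r\ge\alpha J(0)/2$, then (22) gives $I_x(rp)+D(p)\ge\frac12\min(1,\kappa)\log(rq)-C$. For smaller $r$, $\Lambda(r)$ grows linearly in $\alpha$. This proves the lower bound. The matching upper bound, uniform in $\kappa$, follows from (21) and from the choice $(r,p)=(\alpha J(q),q)$. Thus $\tau_{\rm opt}$ tends to the unique maximizer of $(1-\tau)\min(1,\beta\tau)$. ∎

## VI. Discussion and Conclusion

### A. Relation to earlier analyses

Hassibi and Hochwald [6] bound the one-shot rate of a linear receiver by a worst-case noise argument, and Takeuchi et al. [7] analyze trained linear systems by the replica method. For quantized receivers, Wen et al. [4] give a replica formula for the entropy of a block containing pilots and data. The value (20) is derived by the replica method in [3], and is stated in [2] for both complex and real systems. Corollary 1 shows that, for real systems satisfying B1–B3, it overstates the one-shot rate. The training-side entropy $h(q)$ reported in [2] is correct.

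Formula (20) misses the fact that all rows are trained with the same pilots, so they are all poorly estimated in the same directions. For a linear receiver this is visible from the estimator. Theorems 1 and 2 show that a nonlinear receiver has exactly the same pattern, and that nothing else in its training data affects the rate.

The correction changes the design rule. For complex QPSK with one-bit receivers, [2, (26)] predicts an optimum training fraction of order $(\log\alpha)/\alpha$. In the real counterpart, Corollary 2 gives order $1/\log\alpha$. The observation of [2], [3] that fewer pilots than transmitters can be optimal remains true for finite constellations. For Gaussian inputs and $\beta\ge2$, the optimum tends to one pilot per transmitter, as in the linear analysis of [6] with optimized powers.

Maillard et al. [8] argued by a perturbative expansion that the earlier replica formulas for extensive-rank matrix factorization are inexact. We know of no previous rigorous evaluation of (2) for a quantized receiver with $M$, $N$, and $T$ growing proportionally.

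Several proof ideas have precedents beyond those already cited. Resolvent approximations to posterior covariances appear in adaptive TAP theory [15]. The two-row calculation in Theorem 1 is related to the near-linearity of projections studied by Hall and Li [10]. Row-by-row replacement is standard in universality proofs, for example [16].

### B. What remains open

We have not computed the block entropy on the data side, but we have found its initial slope. Let $X_t$ and $Y_t$ collect the first $t$ inputs and outputs. For $t\ge T$, the monotonicity relations of [1] give
$$
0\le H(\mathbf y|X,Y)-H(\mathbf y_{t+1}|X_T,Y_t)\le N(a_T-a_t).
$$
By Lemma 1(d), whenever $\lim(NT)^{-1}H(Y_{\lceil(1+\varepsilon)T\rceil}|X_T)$ exists for small $\varepsilon\ge0$, its right derivative at zero is $h(q)+\mathcal I'$. Any proposed formula for that entropy must agree with (5) there.

Our proofs cover real Gaussian channels and iid pilots. They do not cover complex systems, non-Gaussian channels, structured pilots, or the exceptional training fractions at which B3 fails.

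## References

[1] K. Gao and B. M. Hochwald, "Analyzing training using phase transitions in entropy—Part I: General theory," arXiv:2012.00970.

[2] K. Gao, X. Meng, J. N. Laneman, J. Chisum, R. Bendlin, A. Chopra, and B. M. Hochwald, "Training-based equivalence relations in large-scale quantized communication systems," arXiv:2012.00969.

[3] K. Gao, J. N. Laneman, N. J. Estes, J. Chisum, and B. Hochwald, "Training for channel estimation in nonlinear multi-antenna transceivers," arXiv:1912.06924.

[4] C.-K. Wen, C.-J. Wang, S. Jin, K.-K. Wong, and P. Ting, "Bayes-optimal joint channel-and-data estimation for massive MIMO with low-precision ADCs," *IEEE Trans. Signal Process.*, 2016.

[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, 2019; arXiv:1708.03395.

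[6] B. Hassibi and B. M. Hochwald, "How much training is needed in multiple-antenna wireless links?" *IEEE Trans. Inf. Theory*, 2003.

[7] K. Takeuchi, R. R. Müller, M. Vehkaperä, and T. Tanaka, "On an achievable rate of large Rayleigh block-fading MIMO channels with no CSI," *IEEE Trans. Inf. Theory*, 2013.

[8] A. Maillard, F. Krzakala, M. Mézard, and L. Zdeborová, "Perturbative construction of mean-field equations in extensive-rank matrix factorization and denoising," *J. Stat. Mech.*, 2022.

[9] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[10] P. Hall and K.-C. Li, "On almost linearity of low dimensional projections from high dimensional data," *Ann. Statist.*, 1993.

[11] H. Jiang, Y. T. Lee, and S. S. Vempala, "A generalized central limit conjecture for convex bodies," arXiv:1909.13127.

[12] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Relat. Fields*, 2019.

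[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[14] D. P. Palomar and S. Verdú, "Gradient of mutual information in linear vector Gaussian channels," *IEEE Trans. Inf. Theory*, 2006.

[15] M. Opper and O. Winther, "Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling," *Phys. Rev. E*, 2001.

[16] A. Montanari and B. Saeed, "Universality of empirical risk minimization," in *Proc. Conf. Learning Theory*, 2022.
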